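\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}

\title{Model-based Reinforcement Learning for Continuous Control\\ with Learned Deep Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common approach to continuous control learns features with a neural network and explores with the uncertainty of its last layer. Existing regret bounds for this approach keep the features fixed or close to their initialization. We prove polynomial regret when every layer is learned. The dynamics are a stable deep network with polynomial or rational activations, whose $m$ hidden units are read out injectively by the last layer. Actions are arbitrary, and no reachability condition or input distribution is assumed. For quadratic networks with $d$ inputs, $p$ parameters and condition number $\kappa$, posterior sampling has Bayesian regret $\tilde O(\kappa(d+m)\sqrt{pHT})$ under every prior, where $H$ is the episode length and $T$ is the number of steps. We also show that last-layer uncertainty is valid for the whole network once the linear kernel is replaced by a polynomial kernel whose degree does not depend on the depth. This gives worst-case $\sqrt T$ regret with one network fit and one planning call per episode. For monotone networks, a polynomial-time procedure replaces the fit. Finally, we locate a threshold in the width. Every prior on these networks with a Gaussian last layer has polynomial regret if $m\le d_s-6$, where $d_s$ is the state dimension. For $m=d_s+j$, some such prior forces linear regret for $(d/j)^j/16$ episodes.
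\end{abstract}

\section{Introduction}

In model-based reinforcement learning (RL), an agent fits a model of an unknown Markov decision process (MDP) and plans in it. To explore, the agent must also know where the model may be wrong. In continuous spaces the model is usually a neural network, and a popular measure of its uncertainty is Bayesian linear regression on the last layer \citep{riquelme}. This measure treats the hidden layers as known, although they are estimated from the same data.

\paragraph{Regret with Fixed Features}
When the dynamics are linear in known features and the noise is Gaussian, optimism has regret polynomial in the dimension and the horizon \citep{kakade}. For posterior sampling for reinforcement learning (PSRL), \citet{fan} give a bound of $\tilde O(H^{3/2}d_\phi\sqrt T)$ with $d_\phi$ features. \citet{flynn} obtain $\tilde O(H\sqrt{\gamma_TT})$ for Gaussian process priors with information gain $\gamma_T$. The algorithm of \citet{fan} goes further than these analyses. It retrains a network after each episode and recomputes the features of all past data, using a feature layer about as wide as the state-action space. They suggest that the regret is still governed by this width, but their proof concerns one fixed feature map.

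\paragraph{Regret with Learned Features}
General model classes are handled through the eluder dimension \citep{russo,osband,wang}. Representation learning has guarantees in low-rank MDPs, at a cost polynomial in the number of actions \citep{agarwal,uehara}. Last-layer exploration has been analyzed for bandits when the network stays near its initialization \citep{xu}. \citet{huang} treat two-layer networks and polynomial value functions, using a generative model or deterministic transitions.

\paragraph{Limitations for Deep Networks}
\citet{dong} show that one ReLU unit has exponential eluder dimension and makes global optimization exponentially hard. They therefore turn to local optima. Polynomial activations seem no better. A quadratic network of depth $L$ has degree up to $2^L$, and writing it as a linear model takes a number of features exponential in that degree.

This leaves the following question: \emph{can an agent learn deep features and explore in continuous spaces with polynomial regret, and is last-layer uncertainty enough to do so?}

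\paragraph{Our Results}
We answer both parts affirmatively for stable rational networks with an injective last layer. Although computing the output of such a network has high degree, \emph{checking} a proposed output has low degree. One inverts the last layer and tests the equation of each hidden unit. The result is a polynomial in the input and the proposed output, with the degree $q$ of a single unit's equation. Its coefficients are unknown, but its monomials are known. We state the results here for $q=2$.

\textbf{First}, PSRL has Bayesian regret $\tilde O(\kappa(d+m)\sqrt{pHT})$ under every prior (Theorem~\ref{thm:psrl}). Depth enters only through the size of the network and its condition number $\kappa$.

\textbf{Second}, retraining the network and using the posterior variance of a quadratic kernel as a bonus gives worst-case regret $\tilde O(\kappa^2(d+m)\sqrt{pHT})$ (Theorem~\ref{thm:retrain}).

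\textbf{Third}, for monotone networks, regret $\tilde O(\kappa^2(d+d_s)^2\sqrt{d_sHT})$ is attained in polynomial time apart from one planning call per episode (Theorem~\ref{thm:poly}). The algorithm does not need to know the architecture.

\textbf{Fourth}, polynomial regret fails once the number of hidden units exceeds the state dimension by a growing amount. The linear dependence on stability in Theorem~\ref{thm:psrl} is also necessary (Theorem~\ref{thm:lower}).

To our knowledge, these are the first regret bounds against the optimal policy that are polynomial in the size of a deep dynamics network, with continuous actions and all layers learned.

Several ingredients have precedents. Low-degree relations between the input and output of a high-degree map underlie the linearization attack of \citet{patarin}. Passing to a linear quantity at the price of a condition number is standard for generalized linear bandits \citep{filippi}. Our variance is the Christoffel--Darboux polynomial of a graph, used for approximation by \citet{marx}. A last layer of full column rank is a familiar assumption in supervised learning of two-layer networks \citep{ge,bakshi}.

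\section{Preliminaries}

\subsection{Problem Formulation}

States lie in $\R^{d_s}$ and actions lie in an arbitrary measurable space. There are $K$ episodes of length $H$, with $T=KH$ and a known initial distribution. The dynamics are
\[
s_{i+1}=f_0(s_i,a_i)+y_i,\qquad y_i=f^*(x_i)+\epsilon_i,\qquad x_i=x(s_i,a_i),
\]
where the $\epsilon_i\sim\mathcal N(0,\sigma^2I)$ are independent and $0<\sigma\le1$. The nominal model $f_0$, for example $f_0(s,a)=s$, is known. So is the input map $x$, which takes values in a subset $\X$ of the unit ball of $\R^d$. Neither map needs to be continuous.

The reward $r(s_i,a_i,s_{i+1})\in[0,1]$ is known. A learned reward can be modeled as one more state coordinate, which $r$ clips to $[0,1]$. Policies may be randomized and history dependent. Let $J(f,\pi)$ be the expected return of $\pi$ under $f$. If $\pi_k$ is played in episode $k$, then
\[
\Delta_k=\sup_\pi J(f^*,\pi)-J(f^*,\pi_k),\qquad \mathrm{Regret}(T)=\sum_{k=1}^K\Delta_k .
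\]
The Bayesian regret is its expectation when $f^*$ is drawn from a prior. We assume a planner that returns an optimal policy, measurably, for a given MDP.

Norms are Euclidean or operator norms unless marked. The index $t$ ranges over steps of all episodes, and $t\prec k$ means that step $t$ precedes episode $k$. We write $\E_k$ for expectation given $f^*$ and everything determined before episode $k$ is run, including $\pi_k$. The notation $\tilde O$ hides logarithms, including $\log(1/\sigma)$, and constants depending on the degree $q$ below.

\subsection{Network Assumption}

A \emph{network} is a map
\[
f(x)=Vx+W\phi(x),\qquad \phi:\X\to\R^m,\qquad \|V\|,\ \|W\|,\ \|\phi(x)\|\le1 .
\]
The vector $\phi(x)$ collects the hidden units, which may come from many layers. All of $V$, $W$ and $\phi$ are unknown. Outputs lie in the ball $\Y$ of radius $2$ in $\R^{d_s}$. Let $\nu=\min_{\|z\|=1}\|Wz\|$.

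Fix an integer $q\ge2$. For a vector $z$ of any length, put
\[
\psi(x,z)=(1,x,z)^{\otimes q},\qquad D_n=(1+d+n)^q ,
\]
so that $\psi(x,z)\in\R^{D_n}$ when $z\in\R^n$. As in implicit deep learning \citep{elghaoui,winston}, we describe the hidden units by the equations that they satisfy.

\begin{definition}\label{def:net}
Let $S\ge1$. A network is \emph{$S$-stable} if there is a matrix $\Theta$ with $m$ rows and $\|\Theta\|\le1$ such that $G(x,z)=\Theta\psi(x,z)$ satisfies $G(x,\phi(x))=0$ and
\begin{equation}\label{eq:stable}
\min\{1,\|z-\phi(x)\|\}\le S\|G(x,z)\|
\end{equation}
whenever $x\in\X$ and $\nu\|z\|\le3$. It is \emph{$S$-monotone} if \eqref{eq:stable} is strengthened to
\begin{equation}\label{eq:mono}
\|z-\phi(x)\|^2\le S\langle z-\phi(x),G(x,z)\rangle .
\end{equation}
Its \emph{condition number} is $\kappa(f)=S(8/\nu)^{q+1}$.
\end{definition}

A finite condition number requires $W$ to be injective, so $m\le d_s$. The constant $S$ measures how much the network amplifies errors injected at its units. The next lemma, proved in Appendix~\ref{app:ff}, bounds it for feedforward networks.

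\begin{lemma}[Feedforward networks]\label{lem:ff}
Let $\phi$ consist of layers $z^{(l)}=F_l(x,z^{(l-1)})$, $l=1,\dots,L$, where $F_1$ depends only on $x$. Suppose each unit is a ratio $P/Q$ of polynomials with $\deg P\le q$, $\deg Q\le q-1$ and $Q\ge1$. Let $C_0\ge1$ bound the norm of the coefficient matrix of the equations $Qz-P=0$.
\begin{enumerate}
\item If each $F_l(x,\cdot)$ is $c$-Lipschitz on the ball of radius $2$, the network is $S$-stable with $S=C_0\sum_{i=0}^{L-1}c^i$.
\item If each $F_l(x,\cdot)$ is $c$-Lipschitz and $Q\le Q_0$ on the ball of radius $3/\nu$, it is $S$-monotone with $S=2C_0\sum_{i=0}^{L-1}(Q_0c^2)^i$.
\end{enumerate}
\end{lemma}

Thus $S$ is polynomial at logarithmic depth when $c$ and $Q_0$ are constants. It is $O(C_0L)$ at any depth when they are $1+O(1/L)$. A polynomial map $F_l$ may contain any number of inner neurons, and only its outputs count toward $m$.

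Rigid-body dynamics give a second example. On a bounded domain, the accelerations $z$ solve $M(x)z=\tau(x)$, where $M$ and $\tau$ are linear in known features and the mass matrix $M$ is uniformly positive definite. After scaling, an Euler step is a monotone network with $q=2$ and $m=d_s/2$.

Throughout, $\F$ is a class of $S$-stable networks with $m$ hidden units whose triples $(V,W,\Theta)$ lie in a linear space of dimension $p$. One can always take $p\le d_s(d+m)+mD_m$.

\section{Bayesian Regret Analysis}

\subsection{Regret Decomposition}

In episode $k$, PSRL draws $f_k$ from the posterior and plays its optimal policy $\pi_k$. Given the history, $f_k$ and $f^*$ have the same law. As in \citet{osband}, it follows that
\begin{equation}\label{eq:match}
\E\Delta_k=\E\big[J(f_k,\pi_k)-J(f^*,\pi_k)\big].
\end{equation}
We use two tools of a standard kind, proved in Appendix~\ref{app:tools}. The first is a trajectory comparison in the spirit of \citet{kakade} and \citet{wang}. The second is the least-squares bound of \citet{russo}.

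\begin{lemma}[Comparing episodes]\label{lem:sim}
Let $\PP,\PP'$ be laws of an episode, including the agent's random draws, which differ only in the means of the $y_i$. Let these means be $g_i$ and $g_i'$, both functions of what precedes $y_i$. Put
\[
\delta=\E_\PP\min\Big\{1,\ \sigma^{-2}\sum_{i=1}^H\|g_i-g_i'\|^2\Big\}.
\]
Every function $Z$ of the episode with values in $[0,1]$ satisfies
\[
|\E_\PP Z-\E_{\PP'}Z|\le\sqrt{10\delta},\qquad \E_{\PP'}Z\le2\E_\PP Z+20\delta .
\]
\end{lemma}

\begin{lemma}[Training error]\label{lem:ls}
Let $\hat f_k\in\F$ minimize $\sum_{t\prec k}\|y_t-f(x_t)\|^2$ to within $\sigma^2$. There is a number $1\le\beta=\tilde O(p)$ such that, for every $f^*\in\F$, every agent and every $k$, with probability at least $1-1/T$,
\[
\sum_{t\prec k}\|\hat f_k(x_t)-f^*(x_t)\|^2\le\sigma^2\beta .
\]
\end{lemma}

The remaining task is to pass from small error on past inputs to small error on new ones. This is the step that fails for general networks.

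\subsection{A Low-Degree Test for the Output}

\begin{lemma}[Output test]\label{lem:test}
Let $f$ be a stable network with $\kappa=\kappa(f)<\infty$. There is a matrix $\Gamma$ with $d_s$ rows and $\|\Gamma\|\le\kappa$ such that, for all $x\in\X$ and $y\in\Y$,
\begin{equation}\label{eq:test}
\|f(x)-y\|\le\|\Gamma\psi(x,y)\|\le\kappa\|f(x)-y\| .
\end{equation}
If $f$ is monotone, then also
\begin{equation}\label{eq:testmono}
\langle f(x)-y,\Gamma\psi(x,y)\rangle\ge\|f(x)-y\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $W^+=(W^\top W)^{-1}W^\top$, and let $\Pi=WW^+$ be the projection onto the range of $W$. Put $e=y-f(x)$ and $z=W^+(y-Vx)$. Then
\[
\|z\|\le3/\nu,\qquad z-\phi(x)=W^+e,\qquad (I-\Pi)(y-Vx)=(I-\Pi)e .
\]
Define $\Gamma$ by
\begin{equation}\label{eq:Gamma}
\Gamma\psi(x,y)=-4S(W^+)^\top G(x,z)-(I-\Pi)(y-Vx).
\end{equation}
This is possible because $(1,x,z)=A(1,x,y)$ for a matrix $A$ with $\|A\|\le2/\nu$, so that $G(x,z)=\Theta A^{\otimes q}\psi(x,y)$. Since $x$ and $y$ appear among the coordinates of $\psi(x,y)$, we get $\|\Gamma\|\le4S\nu^{-1}(2/\nu)^q+2\le\kappa$.

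The first term of \eqref{eq:Gamma} lies in the range of $W$, so the two terms are orthogonal. The singular values of $W^+$ are at least $1$. By \eqref{eq:stable}, the first term has norm at least $4\min\{1,\|W^+e\|\}$. This is at least $\|\Pi e\|$, because $\|\Pi e\|\le4$ and $\|\Pi e\|\le\|W^+e\|$. The lower bound in \eqref{eq:test} follows.

For the upper bound we use the telescoping inequality
\begin{equation}\label{eq:tensor}
\|u^{\otimes q}-w^{\otimes q}\|\le q\max\{\|u\|,\|w\|\}^{q-1}\|u-w\| .
\end{equation}
Since $G(x,\phi(x))=0$, it gives $\|G(x,z)\|\le q(4/\nu)^{q-1}\|e\|/\nu$. Hence
\[
\|\Gamma\psi(x,y)\|\le(Sq4^q\nu^{-q-1}+1)\|e\|\le\kappa\|e\| .
\]
Finally, under \eqref{eq:mono},
\[
\langle-e,\Gamma\psi(x,y)\rangle=4S\langle W^+e,G(x,z)\rangle+\|(I-\Pi)e\|^2\ge\|W^+e\|^2+\|(I-\Pi)e\|^2\ge\|e\|^2.\qedhere
\]
\end{proof}

\paragraph{Remark}
The network itself is not linear in few features. The chain $z_i=\langle u,x\rangle z_{i-1}$, with $\|u\|=1$, $z_0=m^{-1/2}$ and $W=I$, is $O(m)$-monotone. As $u$ varies, its last output spans a space of dimension $\binom{d+m-1}{m}$. Its test has degree two.

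\subsection{From Model Error to Posterior Variances}

Take pairs $(x_t,\hat y_t)\in\X\times\Y$, weights $\omega_t\in[0,1]$ and $\lambda\ge\sigma^2$. Define
\begin{equation}\label{eq:var}
\Lambda=\lambda I+\sum_t\omega_t\,\psi(x_t,\hat y_t)\psi(x_t,\hat y_t)^\top,\qquad v(x,y)=\psi(x,y)^\top\Lambda^{-1}\psi(x,y).
\end{equation}
Up to scale, $v$ is the posterior variance of Bayesian linear regression with kernel $(1+\langle x,x'\rangle+\langle y,y'\rangle)^q$.

\begin{lemma}[The posterior variance bounds the error]\label{lem:var}
For every stable network $f$ with finite condition number and all $(x,y)\in\X\times\Y$,
\[
\|f(x)-y\|^2\le\kappa(f)^2\Big(\lambda+\sum_t\omega_t\|f(x_t)-\hat y_t\|^2\Big)v(x,y).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:test}, the left side is at most $\|\Gamma\psi(x,y)\|^2\le\|\Gamma\Lambda\Gamma^\top\|\,v(x,y)$. Moreover, $\|\Gamma\Lambda\Gamma^\top\|\le\lambda\|\Gamma\|^2+\sum_t\omega_t\|\Gamma\psi(x_t,\hat y_t)\|^2$. Now apply the upper bounds in Lemma~\ref{lem:test}.
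\end{proof}

We also need the usual bound on a sum of variances. Fix one sequence of $T$ weighted pairs, and let $\Lambda_k,v_k$ be built from those with $t\prec k$. If all the vectors $\psi(x_t,\hat y_t)$ lie in a subspace of dimension $D$, then
\begin{equation}\label{eq:pot}
\sum_{k=1}^K\min\Big\{1,\sum_{i=1}^H\omega_{k,i}v_k(x_{k,i},\hat y_{k,i})\Big\}\le\gamma(D):=2D\log(1+6^qT/\sigma^2).
\end{equation}
Indeed, $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, so the $k$th term is at most $2\log(\det\Lambda_{k+1}/\det\Lambda_k)$. These terms telescope, and $\|\psi\|^2\le6^q$ on $\X\times\Y$.

\paragraph{Remark}
Lemma~\ref{lem:var} fails for the linear kernel. The networks $0$ and $x_1x_2$ agree at $(0,0)$, $(\frac12,0)$ and $(0,\frac12)$. If the fitted network is $0$, repeated visits to these points drive the linear-kernel variance at $(\frac12,\frac12)$ to zero. Yet the two networks differ there by $\frac14$.

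\subsection{Regret with Learned Features}

\begin{theorem}\label{thm:psrl}
For every prior on $\F$ with $\bar\kappa^2=\E\kappa(f^*)^2<\infty$, PSRL satisfies
\[
\mathrm{BayesRegret}(T)\le2+\bar\kappa\sqrt{50\,\beta\,\gamma(D_m)HT}=\tilde O\big(\bar\kappa(d+m)^{q/2}\sqrt{pHT}\big).
\]
\end{theorem}

\begin{proof}
Let $\Lambda_k^*$ and $v_k^*$ be given by \eqref{eq:var} for the pairs $(x_t,f^*(x_t))$, $t\prec k$, with unit weights and $\lambda=\sigma^2\beta$. Abbreviate $v_k^*(x)=v_k^*(x,f^*(x))$, and put $Z_k^*=\min\{1,\sum_iv_k^*(x_{k,i})\}$. The vector $(1,x,f^*(x))$ is a fixed linear image of $(1,x,\phi^*(x))$. Hence all $\psi(x,f^*(x))$ lie in a subspace of dimension at most $D_m$, and \eqref{eq:pot} gives
\begin{equation}\label{eq:Zstar}
\sum_kZ_k^*\le\gamma(D_m).
\end{equation}

Consider the event that the inequality of Lemma~\ref{lem:ls} holds for $f^*$, and also with $f_k$ in place of $f^*$. Both have the same law given the history, so the event fails with probability at most $2/T$. Failures contribute at most $2KH/T=2$ to the sum of \eqref{eq:match}.

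On the event, $\sum_{t\prec k}\|f_k(x_t)-f^*(x_t)\|^2\le4\sigma^2\beta$. Apply Lemma~\ref{lem:var} to the \emph{sampled} network, using the pairs generated by the \emph{true} network. For all $x$,
\[
\|f_k(x)-f^*(x)\|^2\le5\sigma^2\beta\,\kappa(f_k)^2\,v_k^*(x).
\]
Lemma~\ref{lem:sim}, with $\PP$ the real system and $Z$ the return divided by $H$, yields
\[
J(f_k,\pi_k)-J(f^*,\pi_k)\le H\kappa(f_k)\sqrt{50\beta\,\E_kZ_k^*}.
\]
Sum over $k$ and apply the Cauchy--Schwarz inequality. The claim follows from \eqref{eq:Zstar} and $\E\kappa(f_k)^2=\bar\kappa^2$.
\end{proof}

Say that a prior has a \emph{Gaussian last layer} if the marginal law of $W$ is that of a matrix with independent $\mathcal N(0,1/(16\max\{d_s,m\}))$ entries, conditioned on $\|W\|\le1$. The unconditioned matrix has expected norm at most $1/2$, so this event has probability at least $1/2$. The other layers may have any law and may depend on $W$.

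\begin{corollary}\label{cor:gauss}
If a prior on $\F$ has a Gaussian last layer and $2\le m\le d_s-2q-2$, then PSRL satisfies
\[
\mathrm{BayesRegret}(T)=\tilde O\Big(S\Big(\frac{d_s}{d_s-m}\Big)^{q+1}(d+m)^{q/2}\sqrt{pHT}\Big).
\]
\end{corollary}

\begin{proof}
Let $n=d_s-m+1\ge2q+3$. A standard Gaussian $d_s\times m$ matrix $A$ satisfies $\PP(\|A^+\|\ge \tau\mathrm e\sqrt{d_s}/n)\le \tau^{-n}$ for $\tau\ge1$ \citep[Proposition 10.4]{halko}. Integrating this tail gives $\E\nu^{-2q-2}\le2(2q+3)(4\mathrm ed_s/n)^{2q+2}$, where the factor $2$ accounts for the conditioning. Apply Theorem~\ref{thm:psrl}.
\end{proof}

\paragraph{Remark}
Optimality of the planner is used only to identify the benchmark in \eqref{eq:match}. With any fixed planner, such as model predictive control, the same bound holds against that planner run on the true dynamics.

\section{Algorithm Description}

PSRL needs a posterior over all layers. Algorithm~\ref{alg} needs only a predictor and the variance \eqref{eq:var}, and its guarantees hold for each fixed $f^*$.

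\begin{algorithm}[h]
\caption{Exploration with last-layer uncertainty}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} scale $b\ge1$ and bonus weight $\eta>0$.
\FOR{$k=1$ to $K$}
\STATE Build a predictor $\mu_k(\cdot\mid x)$, which is a distribution on $\Y$, and a variance $v_k$ (Section~\ref{sec:model}).
\STATE Form the model that draws $\hat y_i\sim\mu_k(\cdot\mid x_i)$ and sets $s_{i+1}=f_0(s_i,a_i)+\hat y_i+\epsilon_i$.
\STATE Put $Z_k=\min\{1,\,b\sum_{i=1}^Hv_k(x_i,\hat y_i)\}$.
\STATE Find $\pi_k$ maximizing the expectation of $\sum_ir_i+\eta HZ_k$ in the model.
\STATE Run $\pi_k$, drawing $\hat y_i\sim\mu_k(\cdot\mid x_i)$ at each step, and store $(x_i,\hat y_i,y_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Predictive Model}\label{sec:model}

\textbf{Retrained network.} Fit $\hat f_k$ as in Lemma~\ref{lem:ls}, and let $\mu_k$ predict $\hat f_k(x)$. Build $v_k$ from the pairs $(x_t,\hat f_k(x_t))$, $t\prec k$, with unit weights and $\lambda=\sigma^2\beta$. All past pairs are recomputed after each fit, as in \citet{riquelme} and \citet{fan}.

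\medskip\noindent
\textbf{Regression only.} The second predictor fits no deep network. It regresses its own residuals on $\psi$ and iterates the fitted correction. This is a second-order form of defensive forecasting \citep{vovk}. The randomized forecast follows \citet{fosterhart} and \citet{farina}, and the weights adapt those of \citet{he}.

Given a bound $\kappa$ on $\kappa(f^*)$, put $\theta=1/(8\kappa^2)$, $\Lambda_1=\sigma^2I$ and $B_1=0$. In episode $k$, let $v_k=\psi^\top\Lambda_k^{-1}\psi$ and
\[
\hat\Gamma_k=B_k\Lambda_k^{-1},\qquad w_k(x,y)=\min\{1,\theta/v_k(x,y)\},\qquad h_k(x,y)=w_k(x,y)\,\hat\Gamma_k\psi(x,y).
\]
Then $\|h_k\|\le\bar h:=6^{q/2}(1+\|\hat\Gamma_k\|)$. Put $n=\lceil(2\bar hT/\sigma^2)^2\rceil$. On input $x$, compute
\[
y^1=0,\qquad y^{j+1}=\operatorname{Proj}_\Y\Big(y^j+\frac{2}{\bar h\sqrt n}\,h_k(x,y^j)\Big),
\]
and let $\mu_k(\cdot\mid x)$ be uniform on $y^1,\dots,y^n$. The bound for online gradient ascent \citep{zinkevich} gives $\sum_j\langle y-y^j,h_k(x,y^j)\rangle\le2\bar h\sqrt n$ for every $y\in\Y$. Therefore
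\begin{equation}\label{eq:evi}
\E_{\hat y\sim\mu_k(\cdot\mid x)}\langle y-\hat y,h_k(x,\hat y)\rangle\le\sigma^2/T\qquad\text{for all }y\in\Y .
\end{equation}

To update, write $\psi_i=\psi(x_i,\hat y_i)$ and $v_i=v_k(x_i,\hat y_i)$ for the steps of episode $k$, and set
\[
\chi_i=\mathbf 1\Big\{\sum_{j<i}\omega_jv_j<\theta\Big\},\qquad\omega_i=\chi_i\,w_k(x_i,\hat y_i),
\]
\[
\Lambda_{k+1}=\Lambda_k+\sum_i\omega_i\psi_i\psi_i^\top,\qquad B_{k+1}=B_k+\sum_i\omega_i(y_i-\hat y_i)\psi_i^\top .
\]
Each $\omega_iv_i$ is at most $\theta$, and their sum reaches $\theta$ if any weight is below $1$. Hence
\begin{equation}\label{eq:weights}
\min\Big\{\theta,\sum_iv_i\Big\}\le\sum_i\omega_iv_i\le2\theta .
\end{equation}

\subsection{Planning}

The planning step solves one known MDP, whose state is augmented by the running sum of variances.

\begin{lemma}[Regret of one episode]\label{lem:plan}
Let $\xi_k\ge1$ be determined before episode $k$. If $\|f^*(x)-y\|^2\le\sigma^2b\,\xi_kv_k(x,y)$ on $\X\times\Y$, then
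\[
\Delta_k\le H\xi_k\big(5/\eta+44\eta\,\E_kZ_k\big).
\]
\end{lemma}

\begin{proof}
Write $\hat J$ and $\hat\E^\pi$ for values and expectations in the model. Lemma~\ref{lem:sim}, with $\PP$ the model, gives for every $\pi$
\[
|J(f^*,\pi)-\hat J(\pi)|\le H\sqrt{10\xi_k\hat\E^\pi Z_k}\le\eta H\hat\E^\pi Z_k+\frac{5H\xi_k}{2\eta}.
\]
Use this for an arbitrary comparison policy, then use the optimality of $\pi_k$, and then use it for $\pi_k$. We obtain $\Delta_k\le2\eta H\hat\E^{\pi_k}Z_k+5H\xi_k/\eta$. Lemma~\ref{lem:sim}, now with $\PP$ the real system, gives $\hat\E^{\pi_k}Z_k\le22\xi_k\E_kZ_k$.
\end{proof}

\subsection{Regret with Retrained Features}

\begin{theorem}\label{thm:retrain}
Suppose every network in $\F$ has condition number at most $\kappa$. Run Algorithm~\ref{alg} with the retrained network, $b=2\kappa^2\beta$ and $\eta=\sqrt{K/(9b'\gamma(D_m))}$, where $b'=5\cdot16^q\kappa^2b$. For every $f^*\in\F$,
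\[
\E\,\mathrm{Regret}(T)\le1+30\sqrt{b'\gamma(D_m)HT}=\tilde O\big(\kappa^2(d+m)^{q/2}\sqrt{pHT}\big).
\]
\end{theorem}

\begin{proof}
Episodes in which the bound of Lemma~\ref{lem:ls} fails contribute at most $1$ in expectation. Fix another episode and put $e=\hat f_k-f^*$, so that $\sum_{t\prec k}\|e(x_t)\|^2\le\lambda$. Lemma~\ref{lem:var}, applied to $f^*$, shows that Lemma~\ref{lem:plan} holds with $\xi_k=1$.

The features change between episodes, so \eqref{eq:pot} does not apply to $v_k$. We compare $v_k$ with the variance $v_k^*$ from the proof of Theorem~\ref{thm:psrl}. Write $\hat\psi(x)=\psi(x,\hat f_k(x))$ and $\psi^*(x)=\psi(x,f^*(x))$. By \eqref{eq:tensor}, $\|\hat\psi(x)-\psi^*(x)\|\le4^q\|e(x)\|$. Therefore
\[
\Lambda_k^*\preceq\lambda I+2\sum_{t\prec k}\hat\psi(x_t)\hat\psi(x_t)^\top+2\cdot16^q\lambda I\preceq3\cdot16^q\Lambda_k .
\]
Lemma~\ref{lem:var}, applied this time to $\hat f_k$ with the true pairs, gives $\|e(x)\|^2\le2\kappa^2\lambda v_k^*(x)$. It follows that
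\[
v_k(x,\hat f_k(x))\le2\psi^*(x)^\top\Lambda_k^{-1}\psi^*(x)+\frac{2\cdot16^q\|e(x)\|^2}{\lambda}\le16^q(6+4\kappa^2)v_k^*(x)\le5\cdot16^q\kappa^2v_k^*(x).
\]
Thus $Z_k\le b'Z_k^*$. By Lemma~\ref{lem:plan} and \eqref{eq:Zstar}, the expected regret is at most $1+H(5K/\eta+44\eta b'\gamma(D_m))$. Substitute $\eta$.
\end{proof}

\subsection{Regret in Polynomial Time}

\begin{theorem}\label{thm:poly}
Let $f^*$ be any monotone network with $\kappa(f^*)\le\kappa$, and put $\gamma=\gamma(D_{d_s})$. Run Algorithm~\ref{alg} with the regression predictor, $b=7\kappa^4d_s\gamma$ and $\eta=\sqrt{K/(9b\gamma)}$. Then
\[
\E\,\mathrm{Regret}(T)\le160\,\kappa^2\gamma\sqrt{d_sHT}=\tilde O\big(\kappa^2(d+d_s)^q\sqrt{d_sHT}\big).
\]
Each update and each prediction takes an expected number of arithmetic operations polynomial in $D_{d_s}$, $T$ and $1/\sigma$.
\end{theorem}

\begin{proof}
Put $e_t=f^*(x_t)-\hat y_t$ and $\mathcal E=\E\sum_t\omega_t\|e_t\|^2$. We bound $\mathcal E$ through the potential
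\[
\Phi_k=\max_\Gamma\big\{2\langle\Gamma,B_k\rangle_F-\operatorname{tr}(\Gamma\Lambda_k\Gamma^\top)\big\}=\|B_k\Lambda_k^{-1/2}\|_F^2 .
\]

\emph{Upper bound on the potential.} Let $C_k=B_{k+1}-B_k=\sum_i\omega_i(e_i+\epsilon_i)\psi_i^\top$. Since $\Lambda_{k+1}\succeq\Lambda_k$,
\[
\Phi_{k+1}\le\Phi_k+2\langle\hat\Gamma_k,C_k\rangle_F+\|C_k\Lambda_k^{-1/2}\|_F^2 .
\]
The indicator $\chi_i$ is fixed before $\hat y_i$ is drawn, and $\epsilon_i$ is independent of everything before it, including $\hat y_i$. By \eqref{eq:evi} with $y=f^*(x_i)$,
\[
\E\langle\hat\Gamma_k,C_k\rangle_F=\sum_i\E\big[\chi_i\langle e_i,h_k(x_i,\hat y_i)\rangle\big]\le H\sigma^2/T .
\]
Split $C_k$ into its error part and its noise part. The Cauchy--Schwarz inequality and \eqref{eq:weights} bound the first, and the second is a sum of martingale differences:
\[
\Big\|\sum_i\omega_ie_i\psi_i^\top\Lambda_k^{-1/2}\Big\|_F^2\le2\theta\sum_i\omega_i\|e_i\|^2,\qquad
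\E\Big\|\sum_i\omega_i\epsilon_i\psi_i^\top\Lambda_k^{-1/2}\Big\|_F^2\le\sigma^2d_s\,\E\sum_i\omega_iv_i .
\]
Since $2\theta\le1$, \eqref{eq:pot} shows that the sum of $\omega_iv_i$ over all episodes is at most $\gamma$. Hence
\[
\E\Phi_{K+1}\le2\sigma^2+4\theta\mathcal E+2\sigma^2d_s\gamma .
\]

\emph{Lower bound on the potential.} Let $\Gamma^*$ be the test of $f^*$ from Lemma~\ref{lem:test}, and take $\Gamma=\Gamma^*/\kappa^2$ in the maximum. The noise term has mean zero. By \eqref{eq:testmono}, \eqref{eq:test} and $\|\Gamma^*\|_F^2\le d_s\kappa^2$,
\[
\E\Phi_{K+1}\ge\frac{2\mathcal E}{\kappa^2}-\frac{\sigma^2d_s+\mathcal E}{\kappa^2}.
\]
As $4\theta=1/(2\kappa^2)$ and $\gamma\ge3$, the two bounds give $\mathcal E\le6\kappa^2\sigma^2d_s\gamma$.

\emph{Regret.} By Lemma~\ref{lem:var}, Lemma~\ref{lem:plan} applies with
\[
\xi_k=1+\frac{\kappa^2}{b}\Big(1+\sigma^{-2}\sum_{t\prec k}\omega_t\|e_t\|^2\Big).
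\]
This sequence is nondecreasing, and $\E\xi_{K+1}\le2$. Since $b\theta\ge1$, \eqref{eq:weights} gives $Z_k\le b\sum_i\omega_iv_i$, so $\sum_kZ_k\le b\gamma$ on every path. Therefore
\[
\E\,\mathrm{Regret}(T)\le H\,\E\sum_k\xi_k(5/\eta+44\eta Z_k)\le2H(5K/\eta+44\eta b\gamma)\le60\sqrt{b\gamma HT},
\]
which gives the stated bound.

\emph{Running time.} We have $\|\hat\Gamma_k\|\le6^{q/2}\sigma^{-2}\sum_t(4+\|\epsilon_t\|)$, so $\E n$ is polynomial. All other work is linear algebra in dimension $D_{d_s}$.
\end{proof}

\paragraph{Remark}
Monotonicity turns a lack of correlation with the test into small error, as in \citet{juditsky}. That alone gives accuracy only on the inputs that occur. Exploration also needs Lemma~\ref{lem:var}, which bounds the error at inputs never visited.

\section{Lower Bounds}

\subsection{Width and Stability}

\begin{theorem}\label{thm:lower}
Let $q=2$ and $H=1$. In each case below there are a known reward and a prior for which every algorithm has the stated Bayesian regret.
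\begin{enumerate}
\item \emph{(Width.)} Let $1\le j\le d$, $m=d_s+j$ and $\sigma=1/(48m^3)$. The prior has a Gaussian last layer and is supported on $O(m^5)$-monotone networks. The regret is at least $T/10$ for all $T\le(d/j)^j/16$.
\item \emph{(Stability.)} Let $2\le j\le d/8$, $m=d_s=j$, $\sigma=1$ and $T\ge4^j$. The prior is supported on $S$-stable networks with $W=I$ and $S=3\cdot2^j$. The regret is at least $S\sqrt T/40$.
\end{enumerate}
\end{theorem}

\begin{proof}
Actions lie in the unit ball of $\R^d$, with $x(s,a)=a$, $f_0=0$ and $V=0$. Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, and write $\zeta=\langle u,a\rangle$. Khintchine's inequality gives $\E_u\zeta^{2i}\le(2i-1)!!\,d^{-i}\le(i/d)^i$ for each action $a$.

Let $\PP_u$ be the law of the interaction under dynamics $f_u$, and let $\PP_0$ be its law under $f=0$. Suppose that
\begin{equation}\label{eq:hidden}
\E_u\|f_u(a)\|^2\le\sigma^2/(16T)\qquad\text{for every }a .
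\end{equation}
The chain rule gives $\E_u\mathrm{KL}(\PP_0\|\PP_u)\le1/32$. By Pinsker's inequality, $\E_u\mathrm{TV}(\PP_0,\PP_u)\le1/8$.

\emph{Part 1.} Draw $W=(W_1,W_2)$ independently of $u$, where $W_2$ consists of the last $d_s$ columns. The rows of $W_2^{-1}$ have norms reciprocal to the distances from each column of $W_2$ to the span of the others. Before conditioning, each distance has the law of $|\mathcal N(0,1/(16m))|$. By a union bound, all exceed $1/(16d_s\sqrt m)$ with probability at least $3/4$. After conditioning, $\|W_2^{-1}\|\le R:=16m^2$ therefore has probability at least $1/2$.

Off this event, take $\phi=0$. On it, let $\phi=(z,z')\in\R^j\times\R^{d_s}$, where
\[
z_i=\zeta z_{i-1}\quad(1\le i\le j,\ z_0=\sigma),\qquad z'=Mz,\qquad M=W_2^{-1}(\mathbf e_1\mathbf e_j^\top-W_1).
\]
Then $\|M\|\le2R$ and $\|\phi\|\le3R\sigma\sqrt j\le1$. The units $z'$ cancel the intermediate values of the chain, so that $f_u(a)=\sigma\zeta^j\mathbf e_1$.

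To check monotonicity, multiply the $i$th chain equation by $(1+4R^2)(j-i+1)$. For a deviation $(e,e')$ from $\phi$, with $e_0=0$,
\[
e_i(e_i-\zeta e_{i-1})\ge\tfrac12(e_i^2-e_{i-1}^2),\qquad\langle e',e'-Me\rangle\ge\tfrac12\|e'\|^2-2R^2\|e\|^2 .
\]
The weighted sum is at least $\frac12\|(e,e')\|^2$. The coefficient matrix has norm $O(R^2j)$, so normalizing it gives \eqref{eq:mono} with $S=O(m^5)$.

Let the reward be $1$ if the first coordinate of $y$ is positive, and $0$ otherwise. Fix $W$ in the event above. The action $u$ has mean reward above $0.84$, while under $\PP_0$ every action has mean reward $1/2$. Condition \eqref{eq:hidden} holds, so the algorithm's average reward has mean at most $1/2+1/8$. Its regret is at least $T/5$ on the event, and at least $T/10$ overall.

\emph{Part 2.} Let $z_i=2\zeta z_{i-1}$ for $1\le i\le j$, with $z_0=1/(4\sqrt T)$, and put $\varepsilon=2^jz_0\le1/4$. Then $\|\phi\|\le1$. The coefficient matrix has norm at most $3$, so Lemma~\ref{lem:ff} gives stability with $S=3\cdot2^j$. Condition \eqref{eq:hidden} holds because $\sum_{i=1}^j(4i/d)^i\le1$.

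Let the reward indicate that the last coordinate of $y$ is positive. That coordinate has mean $\varepsilon\zeta^j$, and the standard normal density exceeds $0.38$ on $[-1/4,1/4]$. An action therefore has regret at least $0.38\,\varepsilon(1-\zeta^2)$. Averaged over $u$ and the episodes, $\zeta^2$ has mean at most $1/d\le1/16$ under $\PP_0$, and so at most $3/16$ under $\PP_u$. The regret is at least $0.38\cdot\frac{13}{16}\,\varepsilon T\ge S\sqrt T/40$.
\end{proof}

\subsection{Discussion}

Corollary~\ref{cor:gauss} and the first part of Theorem~\ref{thm:lower} concern the same family of priors. For $q=2$, they give polynomial regret when $2\le m\le d_s-6$, and they rule it out when $m-d_s$ grows with $d$. The hard prior correlates the hidden layers with the last layer. We do not settle the case of wide networks whose layers are independent under the prior.

The restriction on activations cannot simply be dropped. The single unit $\max\{0,2\langle u,x\rangle-1\}$, with $W=\sigma=1$, satisfies \eqref{eq:hidden} for $T\le \mathrm e^{d/8}/16$ by Hoeffding's inequality. The argument of Part 1 then gives linear regret. This is the obstruction of \citet{dong}, so an injective last layer does not help ReLU networks.

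Our upper bounds assume that the true dynamics are a network of the stated form, and they treat planning as an oracle.

\section{Conclusion}

Deep features can be learned during exploration with regret polynomial in the size and condition number of the network, provided that the activations are rational and the last layer reads out the hidden units injectively. A polynomial kernel on the input and the predicted output then gives valid uncertainty for all layers at once. This yields $\sqrt T$ regret for posterior sampling, for exploration with retrained features and, in the monotone case, for an algorithm that needs only linear regression and a planner. The state dimension marks the width beyond which no such general guarantee holds.

\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2020)]{agarwal} Agarwal, A., Kakade, S., Krishnamurthy, A., and Sun, W. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.
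\bibitem[Bakshi et~al.(2019)]{bakshi} Bakshi, A., Jayaram, R., and Woodruff, D. Learning two layer rectified neural networks in polynomial time. \emph{COLT}, 2019.
\bibitem[Dong et~al.(2021)]{dong} Dong, K., Yang, J., and Ma, T. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. \emph{NeurIPS}, 2021.
\bibitem[El~Ghaoui et~al.(2021)]{elghaoui} El Ghaoui, L., Gu, F., Travacca, B., Askari, A., and Tsai, A. Implicit deep learning. \emph{SIAM Journal on Mathematics of Data Science}, 2021.
\bibitem[Fan and Ming(2021)]{fan} Fan, Y. and Ming, Y. Model-based reinforcement learning for continuous control with posterior sampling. \emph{ICML}, 2021.
\bibitem[Farina and Perdomo(2026)]{farina} Farina, G. and Perdomo, J.~C. Defensive generation. arXiv:2602.21390, 2026.
\bibitem[Filippi et~al.(2010)]{filippi} Filippi, S., Capp\'e, O., Garivier, A., and Szepesv\'ari, C. Parametric bandits: The generalized linear case. \emph{NeurIPS}, 2010.
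\bibitem[Flynn et~al.(2026)]{flynn} Flynn, H., Watson, J., Posner, I., and Peters, J. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. arXiv:2603.08287, 2026.
\bibitem[Foster and Hart(2021)]{fosterhart} Foster, D.~P. and Hart, S. Forecast hedging and calibration. \emph{Journal of Political Economy}, 2021.
\bibitem[Ge et~al.(2019)]{ge} Ge, R., Kuditipudi, R., Li, Z., and Wang, X. Learning two-layer neural networks with symmetric inputs. \emph{ICLR}, 2019.
\bibitem[Halko et~al.(2011)]{halko} Halko, N., Martinsson, P.-G., and Tropp, J. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 2011.
\bibitem[He et~al.(2022)]{he} He, J., Zhou, D., Zhang, T., and Gu, Q. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.
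\bibitem[Huang et~al.(2021)]{huang} Huang, B., Huang, K., Kakade, S., Lee, J., Lei, Q., Wang, R., and Yang, J. Going beyond linear RL: Sample efficient neural function approximation. \emph{NeurIPS}, 2021.
\bibitem[Juditsky and Nemirovski(2019)]{juditsky} Juditsky, A. and Nemirovski, A. Signal recovery by stochastic optimization. \emph{Automation and Remote Control}, 2019.
\bibitem[Kakade et~al.(2020)]{kakade} Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. \emph{NeurIPS}, 2020.
\bibitem[Marx et~al.(2021)]{marx} Marx, S., Pauwels, E., Weisser, T., Henrion, D., and Lasserre, J.~B. Semi-algebraic approximation using Christoffel--Darboux kernel. \emph{Constructive Approximation}, 2021.
\bibitem[Osband and Van~Roy(2014)]{osband} Osband, I. and Van Roy, B. Model-based reinforcement learning and the eluder dimension. \emph{NeurIPS}, 2014.
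\bibitem[Patarin(1995)]{patarin} Patarin, J. Cryptanalysis of the Matsumoto and Imai public key scheme of Eurocrypt '88. \emph{CRYPTO}, 1995.
\bibitem[Riquelme et~al.(2018)]{riquelme} Riquelme, C., Tucker, G., and Snoek, J. Deep Bayesian bandits showdown. \emph{ICLR}, 2018.
\bibitem[Russo and Van~Roy(2013)]{russo} Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Uehara et~al.(2022)]{uehara} Uehara, M., Zhang, X., and Sun, W. Representation learning for online and offline RL in low-rank MDPs. \emph{ICLR}, 2022.
\bibitem[Vovk et~al.(2005)]{vovk} Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem[Wang et~al.(2024)]{wang} Wang, Z., Zhou, D., Lui, J., and Sun, W. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
\bibitem[Winston and Kolter(2020)]{winston} Winston, E. and Kolter, J.~Z. Monotone operator equilibrium networks. \emph{NeurIPS}, 2020.
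\bibitem[Xu et~al.(2022)]{xu} Xu, P., Wen, Z., Zhao, H., and Gu, Q. Neural contextual bandits with deep representation and shallow exploration. \emph{ICLR}, 2022.
\bibitem[Zinkevich(2003)]{zinkevich} Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:ff}}\label{app:ff}

Fix $x$ and $z$. Let $e=z-\phi(x)$ and $\rho_l=z^{(l)}-F_l(x,z^{(l-1)})$, where subscripts denote layers and $e_0=0$. The equations of layer $l$ are $G_l^0=\mathsf Q_l\rho_l$, where $\mathsf Q_l\succeq I$ is the diagonal matrix of denominators. In particular, $\|\rho\|\le\|G^0\|$.

\emph{Part 1.} Take $G=G^0/C_0$ and put $A=\sum_{i=0}^{L-1}c^i$. If $A\|\rho\|\ge1$, then \eqref{eq:stable} holds. Otherwise, induction on $l$ gives
\[
\|e_l\|\le\sum_{i\le l}c^{\,l-i}\|\rho_i\|\le A\|\rho\|<1 .
\]
At each step, the last inequality keeps $z^{(l)}$ in the ball where the Lipschitz bound applies. Young's convolution inequality now gives $\|e\|\le A\|\rho\|\le S\|G\|$.

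\emph{Part 2.} Put $a=Q_0c^2$ and $\delta_l=e_l-\rho_l$, so that $\|\delta_l\|\le c\|e_{l-1}\|$. Then
\[
\langle e_l,G_l^0\rangle=\langle e_l,\mathsf Q_l(e_l-\delta_l)\rangle\ge\tfrac12\langle e_l,\mathsf Q_le_l\rangle-\tfrac12\langle\delta_l,\mathsf Q_l\delta_l\rangle\ge\tfrac12\big(\|e_l\|^2-a\|e_{l-1}\|^2\big).
\]
Let $w_{L+1}=0$ and $w_l=1+aw_{l+1}$. Summing gives $\sum_lw_l\langle e_l,G_l^0\rangle\ge\frac12\|e\|^2$. The largest weight is $w_1=\sum_{i=0}^{L-1}a^i$, so we may take $G_l=w_lG_l^0/(w_1C_0)$. \qed

\section{Proofs of Lemmas~\ref{lem:sim} and~\ref{lem:ls}}\label{app:tools}

\paragraph{Proof of Lemma~\ref{lem:sim}.}
Let $\mathsf h^2(\PP,\QQ)=\int(\sqrt{d\PP}-\sqrt{d\QQ})^2$. We use the standard bounds $\mathsf h^2\le\mathrm{KL}$, $\mathsf h^2\le2\,\mathrm{TV}$ and $\mathrm{TV}\le\mathsf h$. The triangle inequality in $L^2$ also gives, for $Z\in[0,1]$,
\begin{equation}\label{eq:hell}
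\E_\QQ Z\le2\E_\PP Z+2\mathsf h^2(\PP,\QQ).
\end{equation}
Put $U_i=\sigma^{-2}\sum_{j\le i}\|g_j-g_j'\|^2$, which is determined before $y_i$. Let $\QQ$ use the mean $g_i'$ when $U_i\le1$, and $g_i$ otherwise. The chain rule gives $\mathsf h^2(\PP,\QQ)\le\mathrm{KL}(\PP\|\QQ)\le\delta/2$. By \eqref{eq:hell}, $\QQ(U_H>1)\le3\delta$.

The laws $\QQ$ and $\PP'$ agree on $\{U_H\le1\}$, so $\mathsf h^2(\QQ,\PP')\le6\delta$. Hence $\mathsf h^2(\PP,\PP')\le(\sqrt{1/2}+\sqrt6)^2\delta\le10\delta$. Both claims follow. \qed

\paragraph{Proof of Lemma~\ref{lem:ls}.}
Let $\alpha=\sigma/(T^2\sqrt{d_s})$. For two networks in $\F$, \eqref{eq:stable} gives
\[
\min\{1,\|\phi'(x)-\phi(x)\|\}\le S\|(\Theta-\Theta')\psi(x,\phi'(x))\|\le3^{q/2}S\|\Theta-\Theta'\| .
\]
A volume argument in the $p$-dimensional space of triples therefore yields an $\alpha$-cover of $\F$ in the supremum norm, of size $N$ with $\log N=O(p\log(3^qS/\alpha))$. Put $\beta=16\log(2NT)+11$.

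Write $\|g\|_k^2=\sum_{t\prec k}\|g(x_t)\|^2$ and $\langle g,\epsilon\rangle_k=\sum_{t\prec k}\langle g(x_t),\epsilon_t\rangle$. For fixed $g$, the variable $\exp\big(\langle g,\epsilon\rangle_k/(4\sigma^2)-\|g\|_k^2/(32\sigma^2)\big)$ has mean one. By Markov's inequality and a union bound, with probability at least $1-1/T$,
\[
\sum_t\|\epsilon_t\|\le2T^2\sigma\sqrt{d_s},\qquad\langle f-f^*,\epsilon\rangle_k\le\tfrac18\|f-f^*\|_k^2+4\sigma^2\log(2NT)
\]
for every $f$ in the cover.

Let $e=\hat f_k-f^*$. Approximate optimality gives $\|e\|_k^2\le2\langle e,\epsilon\rangle_k+\sigma^2$. Replacing $\hat f_k$ by its nearest element of the cover, we get
\[
\|e\|_k^2\le\tfrac12\|e\|_k^2+\tfrac12T\alpha^2+8\sigma^2\log(2NT)+4\sigma^2+\sigma^2 .
\]
Since $T\alpha^2\le\sigma^2$, this gives $\|e\|_k^2\le\sigma^2\beta$. \qed

\end{document}
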